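# Oracle Complexity of Deterministic Second-Order Methods for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations a deterministic second-order method needs to fit a logistic regression. The data matrix $A$ has rows of norm at most one and unrestricted size. An oracle supplies products $Aw$, $A^\top p$ and weighted Gram matrices $A^\top\mathrm{diag}(p)A$. For a ridge parameter $\lambda$ and an error $\epsilon$, both below a universal constant, we show that the oracle complexity is $\min\{\lambda^{-1/4},(\lambda\epsilon)^{-1/5}\}$, up to factors polylogarithmic in $1/\lambda$ and an additive $O(\log\log(1/\epsilon))$. The lower bound covers, in particular, deterministic methods that see only values, gradients and Hessians. The upper bound uses the stronger matrix access, and improves on the $\lambda^{-1/3}$ rate of ball acceleration.

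## 1 Introduction

Given examples $a_1,\dots,a_n\in\mathbb R^d$ with $\|a_i\|\le1$ (labels are absorbed in the signs), logistic regression asks us to minimize

$$F(w)=f(w)+\frac\lambda2\|w\|^2,\qquad f(w)=\frac1n\sum_{i=1}^n\ell(\langle a_i,w\rangle),\qquad \ell(z)=\log(1+e^{-z}).\tag{1}$$

Arjevani, Shamir and Shiff [1] determined the second-order oracle complexity of general $\lambda$-strongly convex functions. Suppose that the gradient is $\mu_1$-Lipschitz, the Hessian is $\mu_2$-Lipschitz, and the minimizer lies within distance $D$. Up to logarithms, the complexity at high accuracy is

$$\min\left\{\sqrt{\mu_1/\lambda},\ (\mu_2D/\lambda)^{2/7}\right\}.\tag{2}$$

They name the logistic loss as a reason to go beyond self-concordant functions. For Eq. (1) we have $\mu_2\le1$ and $D\le\sqrt{2/\lambda}$, so Eq. (2) suggests $\lambda^{-3/7}$ iterations.

How much of that lower bound holds for logistic regression itself? The hard function in [1] is built from $|z|^3$, whose curvature vanishes at zero, so undiscovered terms leave no trace in the Hessian. The logistic loss has its largest curvature at zero, so every example contributes to the first Hessian. Also, the exponent $3/7$ cannot survive, since ball acceleration [3] needs only $\tilde O(\lambda^{-1/3})$ iterations.

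We answer the question for deterministic methods that can multiply by the data matrix and form its weighted Gram matrices. These are the operations from which gradients and Hessians of Eq. (1) are computed. Up to logarithms, the complexity is

$$\min\left\{\lambda^{-1/4},\ (\lambda\epsilon)^{-1/5}\right\}.\tag{3}$$

This has three consequences.

- Exact Hessians do not remove the polynomial dependence on $1/\lambda$, even when the target error is a small constant.
- The exponent $1/3$ is not optimal. It drops to $1/4$ at high accuracy and to $1/5$ at constant accuracy.
- The gain is due to second-order information. Without Gram matrices, $\Omega(\lambda^{-1/3})$ calls are necessary.

### Related Work

Bach [2] exploited the inequality $|\ell'''|\le\ell''$, which makes the Hessian of Eq. (1) stable on balls of radius one. Carmon et al. [3], and later Doikov [6], derived from this stability an $\tilde O(D^{2/3})$ iteration bound. This gives $\tilde O(\lambda^{-1/3})$, the best deterministic bound independent of $n$ and $d$ that we know. The lower bound in [3] concerns ball oracles for general convex functions. Ouyang and Squires [11] gave worst-case logistic data sets for first-order methods.

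Kornowski and Shamir [9] studied products with $A$ and $A^\top$ alone. They showed that finding a separator of margin $\gamma$ takes $\tilde\Omega(\gamma^{-2/3})$ products, matching an algorithm of Karmarkar, O'Carroll and Sidford [8]. Our oracle adds Gram matrices to theirs.

Several of our ingredients are borrowed. The chain of differences and the adaptive choice of orthogonal vectors are classical, and we use them as in [1]. Dagan and Feldman [5] hid a separator by matching moments, against non-adaptive statistical queries. Our algorithm uses classical reweighted least squares weights, subspace minimization, and the product potential of Cesa-Bianchi, Mansour and Stoltz [4]. It benefits from an $\ell_1$ bound on the solution under Euclidean smoothness. That type of mismatch was raised by Guzmán [7] and is studied in [10].

## 2 Main Results

Let $A\in\mathbb R^{n\times d}$ have rows $a_i$ of norm at most one. The *matrix oracle* maps $(w,p)\in\mathbb R^d\times\mathbb R^n$ to

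$$\left(Aw,\ A^\top p,\ A^\top\mathrm{diag}(p)A\right).$$

An algorithm knows $n$, $d$ and the problem parameters. Its queries and its output $\hat w$ are deterministic functions of the earlier answers. Three calls yield $F(w),\nabla F(w),\nabla^2F(w)$, so our lower bounds also apply to the second-order oracle of [1].

### 2.1 Lower Bounds

**Theorem 1.** *Let $0<\epsilon\le1/400$ and $0<\lambda\le400^{-4}$. Let $T\ge0$ be an integer with*

$$T+1\le\frac{\min\{\lambda^{-1/4},(\lambda\epsilon)^{-1/5}\}}{12\log(1/\lambda)}.$$

*For every deterministic algorithm making at most $T$ calls, there is a data matrix with $d=5T+6$ on which $F(\hat w)-\min F>\epsilon$.*

**Theorem 2.** *Let $0<\epsilon\le1/200$ and $D\ge\epsilon^{-3/2}$. Let $T\ge0$ be an integer with*

$$T+1\le\frac{(D/\epsilon)^{2/5}}{40\log(1/\epsilon)}.$$

*For every deterministic algorithm making at most $T$ calls, there is a data matrix with $d=5T+6$ on which $f(\hat w)-\min_{\|w\|\le D}f(w)>\epsilon$.*

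To handle arbitrary weights $p$, the proofs take $n$ exponentially large in $T$. Call an algorithm *symmetric* if it gives equal weights to any two examples whose entries agreed in all earlier answers $Aw$. This includes every method based on the oracle of [1]. Against symmetric algorithms, both theorems hold with $n\le53(T+1)^2$.

### 2.2 Upper Bounds

**Theorem 3.** *Let $\ell$ in Eq. (1) be any known convex $1$-Lipschitz function, and let $\lambda,\epsilon>0$ satisfy $\lambda\epsilon\le1$. A deterministic symmetric algorithm finds $\hat w$ with $F(\hat w)-\min F\le\epsilon$ in*

$$O\left((\lambda\epsilon)^{-1/5}\log\frac2{\lambda\epsilon}\right)$$

*calls, for all $n$ and $d$. It uses only $O(\log\frac2{\lambda\epsilon})$ Gram matrices.*

Taking $\lambda=\epsilon/D^2$ and error $\epsilon/2$ shows that Theorem 2 is tight up to logarithms. The next corollary, proved in Appendix A, does the same for Theorem 1.

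**Corollary 1.** *For the logistic loss and $\lambda,\epsilon\in(0,1/4]$, a deterministic symmetric algorithm reaches error $\epsilon$ with a number of calls at most*

$$\min\{\lambda^{-1/4},(\lambda\epsilon)^{-1/5}\}\cdot\mathrm{polylog}(1/\lambda)+O(\log\log(1/\epsilon)).$$

For comparison, we record the analogue of the bound in [9] for Eq. (1).

**Proposition 1.** *Suppose the oracle returns only $Aw$ and $A^\top p$, and $T+1\le\lambda^{-1/3}/24$. Then every deterministic algorithm making at most $T$ calls has $F(\hat w)-\min F>1/10$ on some data matrix.*

All bounds count oracle calls, not arithmetic operations, and the lower bounds do not cover randomized algorithms. If only values, gradients and Hessians of $F$ are available, the high-accuracy exponent lies between $1/4$ and $1/3$, and we do not determine it.

## 3 Proof Ideas

For the lower bound, take examples consisting of a common offset plus a *link* $v_{j+1}-v_j$, where the $v_j$ are hidden orthonormal vectors. Achieving a small loss requires discovering many of the $v_j$. The links sum telescopically, but their Gram matrix exposes them all. We therefore add $v_{j+1}+v_j$, which makes the Gram matrix isotropic, and about $T$ copies of a short negative multiple of $v_{j+1}$, which cancel the mean. The intended solution still classifies these extra examples correctly. They dilute the links by a factor of $T$, which accounts for the change from $\lambda\approx T^{-3}$ to $\lambda\approx T^{-4}$.

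Unequal weights could destroy these cancellations. To prevent this, we replace each example by a large bundle of rows. We form the bundles gradually, so that each queried weight vector treats all unassigned bundles identically.

For the upper bound, consider a loss with a kink, smoothed at scale $\delta$. Average the objective along segments leading to a good point $X$. An example at distance $r$ from the kink at $X$ then has curvature $O(1/(\delta+r))$ everywhere, so one Gram matrix dominates all Hessians of the average. We maintain that, in these same weights, the margins at $X$ and at the optimum are at bounded $\ell_1$ distance. A subspace method exploits this by keeping its gradients orthogonal to one another and preventing their sum from concentrating on a few examples.

## 4 Proof of Theorems 1 and 2

Put $k=T+1$, $m=4k$ and $\beta=k^{-3/2}$. Let $s\in\{1,\dots,k\}$ be a parameter. We may assume that the algorithm makes exactly $T$ calls.

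### 4.1 The Template Data Set

Let $e_0,v_1,\dots,v_m,u_1,\dots,u_k$ be an orthonormal basis of $\mathbb R^{5k+1}$. Only $e_0$ and $v_1$ are fixed in advance. Set $v_{m+1}=0$, and define the following multisets of *template vectors*.

- For $1\le j\le m$, block $C_j$ contains the link $v_{j+1}-v_j$, the vector $v_{j+1}+v_j$, and $2m$ copies of $-v_{j+1}/m$.
- For $1\le j\le k$, block $E_j$ contains two copies each of $u_j$ and $-u_j$, and $m$ copies each of $u_j/m$ and $-u_j/m$.

The *template data set* has one row $\frac12(\beta e_0+\xi)$ for each template vector $\xi$. It also has $sk$ *anchor* rows equal to $\frac1{2s}(v_1/k-\beta e_0)$. All rows have norm at most one, and their number is $n_0=40k^2+12k+sk\le53k^2$. Let $f_0$ be their average logistic loss.

Each block sums to zero. The sum of $\xi\xi^\top$ is $2v_jv_j^\top+(2+\frac2m)v_{j+1}v_{j+1}^\top$ over $C_j$, and $(4+\frac2m)u_ju_j^\top$ over $E_j$. Hence

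$$\sum_\xi\xi=0,\qquad\sum_\xi\xi\xi^\top=\left(4+\tfrac2m\right)(I-e_0e_0^\top)-\left(2+\tfrac2m\right)v_1v_1^\top.\tag{4}$$

Neither sum depends on the rest of the basis.

**Lemma 1.** *(a) If $\langle v_{k+1},w\rangle=0$, then $f_0(w)\ge(s+1)k\log2/n_0$.*

*(b) There is a vector $h$ with $\|h\|\le17sk^{3/2}$ whose inner product with every template row is at least one.*

*Proof.* The rows of the first $k$ links and the $sk$ anchors sum to $v_{k+1}/2$. Their average margin at $w$ is therefore zero, so by Jensen's inequality their average loss is at least $\log2$. The other losses are non-negative, which proves (a).

For (b), take

$$h=4s\beta^{-1}e_0+2s\sum_{j=1}^m(m+1-j)v_j.$$

Then $\|h\|^2\le16s^2k^3+4s^2m^3=272s^2k^3$. Every template vector has $\langle\xi,h\rangle\ge-2s$, so its row has margin at least $s$. An anchor has margin $(8s-4s)/(2s)=2$. ∎

### 4.2 Equalizing the Weights

Fix a large integer $B$, and let

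$$\mathbb S=\Big\{\alpha\in\mathbb R^4:\ \sum_g\alpha_g=0,\ \sum_g\alpha_g^2=1\Big\}.$$

This is a two-dimensional sphere, so it is connected.

A *bundle* is a vector $c$ indexed by rows, together with a set containing its support, called its *footprint*. A bundle of level $0$ is a standard basis vector with a singleton footprint. A bundle of level $j+1$ has the form

$$c=\sum_{g=1}^Bc_g+\sum_{g=1}^4\alpha_gc_{B+g},\qquad\alpha\in\mathbb S,$$

where the $c_g$ have level $j$ and disjoint footprints. Its footprint is the union of theirs. Thus a level-$j$ bundle has a footprint of size $(B+4)^j$, entries in $[-1,1]$, and at least $B^j$ entries equal to one.

For a weight vector $p$, define $l_p(c)=\sum_ip_ic(i)$ and $q_p(c)=\sum_ip_ic(i)^2$. If the merged bundles share a value of $l_p$, the new bundle has $B$ times that value. If they share a value of $q_p$, it has $B+1$ times that value. Both statements hold for every $\alpha\in\mathbb S$.

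**Lemma 2.** *Let $\varphi$ be $l_p$ or $q_p$. Any $N(B+4)$ bundles of one level with disjoint footprints can be merged into $N$ bundles of the next level that share a value of $\varphi$.*

*Proof.* Set aside the $2N$ bundles with the smallest values of $\varphi$ and the $2N$ with the largest. Let $\varphi_-$ and $\varphi_+$ be the extreme values among the rest. Deal the rest cyclically into $N$ piles, in increasing order. By telescoping, the sums of $\varphi$ over the piles differ by at most $\omega=\varphi_+-\varphi_-$.

Give each pile two small and two large bundles, in that order, to carry the coefficients $\alpha$. As $\alpha$ ranges over $\mathbb S$, their contribution to $\varphi$ ranges over an interval.

- If $\varphi=q_p$, the points $(1,-1,0,0)/\sqrt2$ and $(0,0,1,-1)/\sqrt2$ show that this interval contains $J=[\varphi_-,\varphi_+]$.
- If $\varphi=l_p$, the points $\pm(1,0,-1,0)/\sqrt2$ show that it contains $J=[-\omega/\sqrt2,\omega/\sqrt2]$.

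In each case $J$ is the same for all piles and has length at least $\omega$. Its translates by the pile sums therefore have a common point. Choose $\alpha$ in each pile to attain it. ∎

### 4.3 Oracle Complexity Lower Bound

The actual data set has $n=n_0(B+4)^{2T}$ rows. Each anchor is repeated $(B+4)^{2T}$ times, in fixed positions. Each template vector $\xi$, counted with multiplicity, will receive a bundle $c_\xi$ of level $2T$. The footprints will partition the remaining positions, and we set

$$a_i=\tfrac12\left(\beta e_0+c_\xi(i)\,\xi\right)\quad\text{for $i$ in the footprint of $c_\xi$.}$$

These rows have norm at most one. Each template row has at least $B^{2T}$ exact copies. With $\pi=(B/(B+4))^{2T}$, it follows that

$$\pi f_0(w)\le f(w)\le f_0(w)+(1-\pi)(1+\|w\|).\tag{5}$$

**Lemma 3.** *For every deterministic algorithm, the basis and the bundles can be chosen so that $\langle v_{k+1},\hat w\rangle=0$. For a symmetric algorithm, the same holds with the template data set itself.*

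*Proof.* Before call $t$, we have fixed $v_1,\dots,v_t$, $u_1,\dots,u_{t-1}$, and the bundles of the blocks $C_j,E_j$ with $j<t$. The other template vectors are *free*. The unassigned positions are partitioned into free bundles of level $2(t-1)$. Given the query $(w_t,p_t)$, proceed as follows.

1. Choose $u_t$, orthogonal to the fixed basis vectors, so that $w_t\in\mathrm{span}(e_0,v_1,\dots,v_t,u_1,\dots,u_t)$. Then choose any unit vector $v_{t+1}$ orthogonal to this span.
2. For each vector in $C_t$ and $E_t$, merge $(B+4)^{2(T-t+1)}$ free bundles arbitrarily into a bundle of level $2T$, and assign it to that vector.
3. Apply Lemma 2 to the remaining free bundles, first for $l_{p_t}$ and then for $q_{p_t}$. They now have level $2t$ and common values $l$ and $q$ of both quantities.

We claim that the answer to the query is now determined, regardless of later choices. The anchors and the assigned rows are known. Free template vectors will be orthogonal to $w_t$, so every unassigned row has margin $\beta\langle e_0,w_t\rangle/2$. This determines $Aw_t$.

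However the later merges are made, sums over the unassigned positions satisfy

$$\sum_ip_{t,i}\,c_\xi(i)\,\xi=B^{2(T-t)}\,l\sum_{\xi\text{ free}}\xi,\qquad\sum_ip_{t,i}\,c_\xi(i)^2\,\xi\xi^\top=(B+1)^{2(T-t)}\,q\sum_{\xi\text{ free}}\xi\xi^\top.$$

On the left, $\xi$ denotes the vector eventually assigned to position $i$. The sums on the right are those of Eq. (4) minus the contributions of the known blocks. This determines $A^\top p_t$ and $A^\top\mathrm{diag}(p_t)A$, and hence the next query.

After the last call, choose $u_k$ as in step 1 for the output $\hat w$. Then complete the basis and assign the remaining bundles. All answers are correct for the resulting matrix, and $v_{k+1}\perp\hat w$.

For a symmetric algorithm, fix the position of each template row in advance and perform only step 1. The free rows have had identical margins, so they receive a common weight. Eq. (4) again determines the answer. ∎

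### 4.4 Setting the Parameters

*Proof of Theorem 2.* Let $L=\log(1/\epsilon)$ and $s=\lfloor160k\epsilon\rfloor+1$, so that $s\le k$. The assumption on $D$ gives $(D/\epsilon)^{3/5}\le D$. Together with the bound on $k=T+1$, this yields

$$\|Lh\|\le17L\left(160\epsilon k^{5/2}+k^{3/2}\right)\le17\left(160\cdot40^{-5/2}+40^{-3/2}\right)D<D.$$

By Lemma 1(b), $f_0(Lh)\le\log(1+\epsilon)<\epsilon$. Choose $B$ so large that $\pi\ge0.96$ and $(1-\pi)(1+D)\le\epsilon-\log(1+\epsilon)$. Then Eq. (5) gives $f(Lh)\le\epsilon$. On the other hand, Lemmas 1(a) and 3 give

$$f(\hat w)\ge\frac{0.96\,s\log2}{53k}\ge\frac s{80k}>2\epsilon.$$

For symmetric algorithms, the same argument applies with $f=f_0$. ∎

*Proof of Theorem 1.* Let $\epsilon'=\max\{\epsilon,\lambda^{1/4}\}$. We apply Theorem 2 with error $2\epsilon'$ and $D=\sqrt{2\epsilon'/\lambda}$. Its condition on $D$ reads $(2\epsilon')^4\ge\lambda$, which holds. Its condition on $T$ holds because

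$$\left(\frac D{2\epsilon'}\right)^{2/5}=2^{-1/5}\min\{\lambda^{-1/4},(\lambda\epsilon)^{-1/5}\},\qquad\log\frac1{2\epsilon'}\le\frac14\log\frac1\lambda.$$

Hence some $w$ with $\|w\|\le D$ satisfies $F(\hat w)\ge f(\hat w)>f(w)+2\epsilon'\ge F(w)+\epsilon'$. ∎

*Proof of Proposition 1.* Take $s=1$ and keep only the links and anchors, so that $n_0=5k$. After step 2 of call $t$, the free links sum to the known vector $-v_{t+1}$. The proof of Lemma 3 therefore applies, since no Gram matrix is requested. Lemma 1 gives $f_0(\hat w)\ge\frac25\log2>0.27$ and

$$f_0(3h)+\tfrac\lambda2\|3h\|^2\le e^{-3}+\tfrac12\cdot51^2\lambda k^3<0.15.$$

For large $B$, the claim follows from Eq. (5). ∎

**Remark.** The template also attains Eq. (2) up to logarithms, for the oracle of [1]. Take $s=1$, $L=\log(400k)$ and $\lambda=(250Lk^2)^{-2}$. Then $F(Lh)\le1/(200k)$, while $F(\hat w)\ge1/(80k)$. The first inequality shows that the minimizer has norm $D=O(Lk^{3/2})$. By Eq. (4), $\|A^\top A\|=O(1)$, so $\mu_1,\mu_2=O(k^{-2})$. Both terms of Eq. (2) are therefore $O(kL)$.

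## 5 Proof of Theorem 3

Let $w^*$ minimize $F$, and put $\mathcal E(x)=F(x)-F(w^*)$. By strong convexity, $\mathcal E(x)\ge\frac\lambda2\|x-w^*\|^2$.

Call a vector *explored* if it lies in the span of the vectors $w$ submitted so far. For every explored $x$, the algorithm knows $Ax$ without further calls.

### 5.1 Smoothing the Loss

Let $\rho$ be half the distributional second derivative of $\ell$. It is a non-negative measure of mass at most one, and for some constant $\kappa$,

$$\ell(z)=\ell(0)+\kappa z+\int(|z-b|-|b|)\,\rho(db).$$

For $\delta>0$, define

$$\ell_\delta(z)=\ell(z)-\delta\int\log\frac{\delta+|z-b|}{\delta+|b|}\,\rho(db),\qquad\nu_\delta(z)=\int\frac{\rho(db)}{\delta+|z-b|}\le\frac1\delta.$$

The function $\ell_\delta$ is convex and twice continuously differentiable, with

$$\ell_\delta'(z)=\kappa+\int\frac{z-b}{\delta+|z-b|}\,\rho(db),\qquad\ell_\delta''(z)=\int\frac{\delta\,\rho(db)}{(\delta+|z-b|)^2}.$$

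**Lemma 4.** *Let $z,z'\in\mathbb R$, and let $\theta$ be uniform on $[0,1/4]$. Then:*

*(a)* $\ell_\delta'(z)(z-z')\ge\ell(z)-\ell(z')+\delta\nu_\delta(z)|z-z'|-2\delta$.

*(b)* $|(\ell_\delta-\ell)(z)-(\ell_\delta-\ell)(z')|\le\delta\log(1+|z-z'|/\delta)$.

*(c)* $\mathbb E\,\ell_\delta''((1-\theta)z+\theta z')\le16\nu_\delta(z')$.

*Proof.* Fix $b$, and write $r=z-b$ and $r'=z'-b$. Each claim follows by integrating a pointwise inequality against $\rho$. For (a), use

$$\frac{r(r-r')}{\delta+|r|}\ge|r|-|r'|+\delta\,\frac{|r'|-|r|}{\delta+|r|}$$

and $|r'|-|r|\ge|r-r'|-2|r|$. For (b), use $\delta+|r|\le(\delta+|r'|)(1+|r-r'|/\delta)$, and the same inequality with $r,r'$ exchanged.

For (c), put $r_\theta=(1-\theta)r+\theta r'$. Suppose first that $|r-r'|\ge(\delta+|r'|)/2$. Since $\int_{\mathbb R}\delta(\delta+|x|)^{-2}dx=2$, a change of variables gives

$$\mathbb E\,\frac\delta{(\delta+|r_\theta|)^2}\le\frac8{|r-r'|}\le\frac{16}{\delta+|r'|}.$$

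Otherwise $\delta+|r_\theta|\ge(\delta+|r'|)/2$ for all $\theta$, and the integrand is at most $2/(\delta+|r'|)$. ∎

### 5.2 A Subspace Method

**Lemma 5.** *Let $\Phi(x)=\frac1n\sum_i\psi_i(\langle a_i,x\rangle)+Q(x)$ be strongly convex, where the $\psi_i$ are known $C^2$ functions and $Q$ is a known quadratic. Let $M$ be a known matrix with $\nabla^2\Phi\preceq M$ everywhere and $M\succeq\eta I\succ0$. Let $x_0,\zeta$ be known vectors with $\Phi(x_0)-\min\Phi\le\Delta$.*

*For any $N\ge1$, using $O(N)$ calls and no Gram matrices, one can find explored points $x_t$ and convex weights $\alpha_t$ such that*

$$\sum_t\alpha_t\langle\nabla\Phi(x_t),x_t-w^*\rangle=-\sigma\langle U,Mw^*\rangle,$$

*where $0\le\sigma\le\sqrt{2\Delta/N^3}$ and the vector $U$ satisfies*

$$\langle U,\zeta\rangle=0,\qquad\|U\|\le\sqrt{N/\eta},\qquad\frac1n\sum_i\exp\left(\tfrac{\sqrt\eta}2|\langle a_i,U\rangle|\right)\le3.$$

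*Proof.* Explore $x_0$ and $M^{-1}\zeta$, and set $P_i^+=P_i^-=1$ for all $i$. For $t=1,\dots,N$, do the following.

1. Obtain $b_t=\sum_i(P_i^+-P_i^-)a_i$, and explore $M^{-1}b_t$.
2. Let $x_t$ minimize $\Phi$ over the explored subspace, and obtain $g_t=\nabla\Phi(x_t)$.
3. Put $\gamma_t=(g_t^\top M^{-1}g_t)^{1/2}$, and explore $y_t=M^{-1}g_t/\gamma_t$.
4. Put $\tau_{it}=\frac{\sqrt\eta}2\langle a_i,y_t\rangle$, and multiply $P_i^\pm$ by $1\pm\tau_{it}$.

If some $g_t$ vanishes, stop, put all the weight on $x_t$, and take $\sigma=0$, $U=0$. Otherwise let

$$\sigma=\Big(\sum_t\gamma_t^{-1}\Big)^{-1},\qquad\alpha_t=\sigma/\gamma_t,\qquad U=\sum_ty_t.$$

The gradient $g_t$ is orthogonal to every vector explored before it. In particular $\langle g_t,x_t\rangle=0$. Together with $\sum_t\alpha_tg_t=\sigma MU$, this gives the stated identity. Orthogonality also gives $\langle y_t,\zeta\rangle=\langle y_t,b_t\rangle=0$, and shows that the $y_t$ are orthonormal in the inner product defined by $M$. Hence $\langle U,\zeta\rangle=0$ and $\eta\|U\|^2\le U^\top MU=N$.

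The point $x_t-M^{-1}g_t$ is explored after step 3, and its value is at most $\Phi(x_t)-\gamma_t^2/2$. Thus $\sum_t\gamma_t^2\le2\Delta$. The harmonic mean of the $\gamma_t$ is at most their quadratic mean, so $N\sigma\le\sqrt{2\Delta/N}$.

Finally, $\langle y_t,b_t\rangle=0$ means that step 4 preserves $\sum_i(P_i^++P_i^-)=2n$. Bessel's inequality gives

$$\sum_t\tau_{it}^2\le\tfrac\eta4\,a_i^\top M^{-1}a_i\le\tfrac14.$$

Since $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, the final values satisfy $P_i^++P_i^-\ge\exp(|\sum_t\tau_{it}|-1/4)$. Averaging over $i$ and using $2e^{1/4}<3$ completes the proof. ∎

### 5.3 Halving the Error

We measure progress by

$$W_\delta(x)=\mathcal E(x)+\frac\delta n\sum_i\nu_\delta(\langle a_i,x\rangle)\,|\langle a_i,x-w^*\rangle|.$$

A *state* is a known, compactly supported distribution on explored vectors, which we write as a random vector $X$. The algorithm only computes expectations with respect to states. It never samples from them.

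**Lemma 6.** *Let $\lambda\delta\le1$ and $L=\frac12\log\frac{20}{\lambda\delta}$. Given a state $X$ with $\mathbb EW_\delta(X)\le10\delta$, one can find a state $X'$ with $\mathbb EW_\delta(X')\le5\delta$. This takes $O(L(\lambda\delta)^{-1/5})$ calls and one Gram matrix.*

*Proof.* Note that $L\ge1$. Let $G$ be $F$ with $\ell$ replaced by $\ell_\delta$. Lemma 4(a) and convexity of the regularizer give, for all $x,x'$,

$$W_\delta(x)\le\langle\nabla G(x),x-w^*\rangle+2\delta,\qquad\langle\nabla G(x),x'-x\rangle\le\mathcal E(x')+2\delta.\tag{6}$$

By Lemma 4(b), strong convexity, and $1+ab\le(1+a)\sqrt{1+b^2}$ for $a,b\ge0$,

$$|G(x)-G(w^*)-\mathcal E(x)|\le\delta\log\left(1+\sqrt{\tfrac2{\lambda\delta}}\sqrt{\tfrac{\mathcal E(x)}\delta}\right)\le\delta L+\tfrac12\mathcal E(x).\tag{7}$$

*The averaged objective.* Let $\theta$ be uniform on $[0,1/4]$ and independent of $X$. Put $Y(x)=(1-\theta)x+\theta X$ and

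$$\Phi(x)=\mathbb E\,\frac{G(Y(x))-G(w^*)}{1-\theta},\qquad\text{so that}\qquad\nabla\Phi(x)=\mathbb E\,\nabla G(Y(x)).$$

Up to an irrelevant additive constant, $\Phi$ has the form required in Lemma 5. Choose

$$N=\left\lceil200L(\lambda\delta)^{-1/5}\right\rceil,\qquad\eta=\frac{\lambda N^2}{4000L}\ge\lambda,\qquad x_0=\mathbb EX.$$

Writing $Z_i=\langle a_i,X\rangle$, obtain from the oracle

$$M=\frac{16}n\sum_i\mathbb E[\nu_\delta(Z_i)]\,a_ia_i^\top+\eta I,\qquad\zeta=\frac{16}n\sum_i\mathbb E[\nu_\delta(Z_i)Z_i]\,a_i+\eta x_0.$$

Lemma 4(c) gives $\nabla^2\Phi\preceq M$. By convexity, $\mathbb E\,\mathcal E(Y(x_0))\le\mathbb E\,\mathcal E(X)\le10\delta$. Eq. (7) therefore gives $\Phi(x_0)\le\frac43(15\delta+\delta L)$ and $\min\Phi\ge-\frac43\delta L$. We may thus apply Lemma 5 with $\Delta=23\delta L$.

*The inner error.* Let $\chi_i=\mathbb E[\nu_\delta(Z_i)\langle a_i,w^*-X\rangle]$. Then

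$$Mw^*=\zeta+\frac{16}n\sum_i\chi_ia_i+\eta(w^*-x_0).$$

The hypothesis gives $\frac1n\sum_i|\chi_i|\le10$ and $\mathbb E\|w^*-X\|\le R:=\sqrt{20\delta/\lambda}$. In particular, $\|w^*-x_0\|\le R$ and $|\chi_i|\le R/\delta=e^L$.

Put $\omega_i=\frac{\sqrt\eta}2|\langle a_i,U\rangle|$. Since $\omega_i\le L+e^{\omega_i-L}$, we have $\frac1n\sum_i|\chi_i|\omega_i\le10L+3\le13L$. Consequently,

$$\sigma|\langle U,Mw^*\rangle|\le\sqrt{\frac{46\delta L}{N^3}}\left(\frac{416L}{\sqrt\eta}+R\sqrt{\eta N}\right)\le\delta.\tag{8}$$

For the last step, substitute $\eta$ and use $N^5\ge200^5L^5/(\lambda\delta)$. The squares of the two terms are then at most $0.1\delta^2$ and $0.23\delta^2$.

*The new state.* Let the index $t$ have distribution $(\alpha_t)$, independently of $\theta$ and $X$. Put $X'=Y(x_t)$. This is a state, and

$$X'-w^*=(x_t-w^*)+\frac\theta{1-\theta}(X-X').$$

Apply both parts of Eq. (6) at $x=X'$. Using Eq. (8) and $\mathbb E\frac\theta{1-\theta}\le\frac16$, we obtain

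$$\mathbb EW_\delta(X')\le2\delta+\sum_t\alpha_t\langle\nabla\Phi(x_t),x_t-w^*\rangle+\tfrac16\left(\mathbb E\,\mathcal E(X)+2\delta\right)\le5\delta.\qquad∎$$

### 5.4 Wrapping Up

Since $f$ is $1$-Lipschitz, $\|w^*\|\le1/\lambda$ and $W_\delta(0)\le2\|w^*\|$. We can therefore start from $X=0$ and $\delta=1/\lambda$.

The quantity $\delta\nu_\delta(z)$ is non-decreasing in $\delta$, and hence so is $W_\delta$. The conclusion of Lemma 6 at $\delta$ thus implies its hypothesis at $\delta/2$. Apply the lemma repeatedly, halving $\delta$, and stop after the first application with $5\delta\le\epsilon$. By convexity, the mean of the final state has error at most $\epsilon$.

There are $O(\log\frac2{\lambda\epsilon})$ applications. Their costs grow geometrically and the last has $\delta>\epsilon/10$, which gives the stated total. Every weight depends on its example only through that example's earlier margins, so the algorithm is symmetric. ∎

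## References

[1] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. arXiv:1705.07260.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. NeurIPS 2020. arXiv:2003.08078.

[4] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[5] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. arXiv:1911.04014.

[6] N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.

[7] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT 2015.

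[8] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. 2026.

[9] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[10] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[11] Y. Ouyang and T. Squires. Some worst-case datasets of deterministic first-order methods for solving binary logistic regression. arXiv:1908.04091.

## Appendix A: Proof of Corollary 1

If $\epsilon\ge\lambda^{1/4}$, Theorem 3 suffices. Otherwise we also use the following result, which combines Theorems 6 and 9 and Lemma 11 of [3] in the Euclidean norm.

*Let $F$ be $\lambda$-strongly convex with a $2$-Lipschitz gradient, and suppose that $|\nabla^3F(x)[u,u,h]|\le\|h\|\,u^\top\nabla^2F(x)u$ for all $x,u,h$. Let $\lambda,\epsilon'\in(0,1]$. From a point within distance $R\ge1$ of the minimizer, a deterministic algorithm reaches error $\epsilon'$ with $R^{2/3}\,\mathrm{polylog}(2R/(\lambda\epsilon'))$ gradient and Hessian evaluations.*

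The logistic objective satisfies these conditions, because $|\ell'''|\le\ell''\le1/4$ and $\|a_i\|\le1$.

First run Theorem 3 to error $\lambda^{1/4}$. This takes $O(\lambda^{-1/4}\log(1/\lambda))$ calls. By strong convexity, it gives a point within distance $R=\sqrt2\,\lambda^{-3/8}$ of $w^*$.

Next apply the result above with $\epsilon'=\lambda^3/2$. Since $R^{2/3}=O(\lambda^{-1/4})$, this takes $\lambda^{-1/4}\,\mathrm{polylog}(1/\lambda)$ calls. It gives a point within distance $\lambda$ of $w^*$.

Finally, the Hessian of $F$ is $1$-Lipschitz, so a Newton step reduces a distance $r$ from $w^*$ to at most $r^2/(2\lambda)$. After $j$ steps the distance is at most $2\lambda\cdot2^{-2^j}$, and the error is at most its square. Hence $O(\log\log(1/\epsilon))$ further calls suffice. ∎
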